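# The Shortest Lehmann Interval: Sharp Limits on Eigenvalue Bounds from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

Intervals that are guaranteed, by the results of $j$ matrix–vector products alone, to contain eigenvalues of a real symmetric $n\times n$ matrix $A$ with $\|A\|\le1$ are studied in exact arithmetic. For the Lanczos process the optimal intervals are Lehmann's, and the worst-case radius of the shortest one for $k$ eigenvalues is shown to be exactly $1/\lfloor j/k\rfloor$. For $k=1$ the worst case is identified, and if $n\ge2j$ no deterministic method improves on $1/j$.

For randomized methods, with $k=1$, $j\to\infty$ and $\ln n/\ln j\to\infty$, the optimal radius is $(1+o(1))u/j$, where $u\in(0,1]$ solves
$$\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{u}=\min\Big\{\frac{\ln n}{j},\ \ln4\Big\}.$$
Lehmann's intervals from a random starting vector attain this radius, constant included. In the same limit, an estimate that need only be right with probability $2/3$ can gain at most a factor $8+o(1)$.

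KEY WORDS Lehmann intervals, harmonic Ritz values, Lanczos process, lower bounds, discrete Chebyshev polynomials

## 1. Introduction

Paige, Parlett and van der Vorst [15] showed that the harmonic Ritz values of $A-\mu I$ yield Lehmann's inclusion intervals [13] with end point $\mu$. They suggested that varying $\mu$ might replace inverse iteration with an iterative inner solver. Lehmann's intervals are optimal for the data in hand. This leaves open how short the best of them must be after $j$ steps, and whether $j$ products spent in some other way would guarantee a shorter one. Throughout, $A$ is real symmetric, $\|A\|\le1$, and rounding errors are ignored.

The radius of the shortest interval equals the smallest eigenpair residual available from the subspace, and the closest earlier work concerns that residual. Kuczyński [10] bounded it by $1/j$ on a Krylov subspace and gave an example in which it is at least $1/(2j)$. Chou [4] showed that other deterministic methods save at most about half the products. Together these results place the deterministic optimum between roughly $1/(4j)$ and $1/j$; see [17] for a critical discussion of this line of work. We close this gap.

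With a random starting vector, the largest Ritz value has error $O((\ln n/j)^2)$ [11]. Corresponding lower bounds appear in [19,20], and backward errors for linear systems are treated in a similar spirit in [8]. When any eigenvalue will do, we determine the optimal radius with its leading constant, provided $n$ grows faster than every power of $j$. It is asymptotic to $\ln n/j^2$ while $\ln n=o(j)$. It reaches the deterministic value $1/j$ at $n=4^j$.

Section 2 fixes notation. Section 3 gives the exact deterministic results. Section 4 bounds the radius in terms of the starting vector, and Section 5 constructs an example that resists every randomized method. The two bounds are matched in Section 6. Section 7 considers estimates that carry no guarantee.

## 2. Notation for Certified Intervals

A *method* chooses nonzero vectors $x_1,\dots,x_j$ and is told each $Ax_t$. Each choice is a measurable function of the earlier replies and, for a randomized method, of a random seed. Let $\mathcal S$ be the span of the $x_t$, and let the columns of $Q$ be an orthonormal basis for it.

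An interval is *certified for $k$ eigenvalues* if it contains at least $k$ eigenvalues of every symmetric $A'$ with $A'Q=AQ$. As in Lehmann's theorem, no other information is used. The bound $\|A\|\le1$ only sets the scale.

Let $\sigma_1(\mu)\le\sigma_2(\mu)\le\cdots$ be the singular values of $(A-\mu I)Q$, and for $k\le\dim\mathcal S$ put
$$h_k(\mathcal S)\equiv\min_\mu\sigma_k(\mu).\tag{2.1}$$
The first lemma is a known form of Lehmann's theorem; compare [7]. Its proof uses Kahan's completion [16, Ch. 10].

**Lemma 1** *The interval $[\mu-h,\mu+h]$ is certified for $k$ eigenvalues if and only if $\sigma_k(\mu)\le h$.*

**Proof** Shift so that $\mu=0$. Sufficiency is the minimax theorem applied to $(A')^2$.

Conversely, suppose $h<h'<\sigma_k(0)$, where $h'$ is not an eigenvalue of $H=Q^\top AQ$. Put
$$X=(A-h'I)Q,\qquad A'=h'I+X(H-h'I)^{-1}X^\top .$$
Then $A'Q=AQ$ and $\mathbb R^n=\mathcal S\oplus\ker(A'-h'I)$. Let $\mathcal E$ be the invariant subspace of $A'$ belonging to $[-h,h]$. Each $e\in\mathcal E$ determines a unique $y=e+z\in\mathcal S$ with $A'z=h'z$. Since $z\perp\mathcal E$, the linear map $e\mapsto y$ is injective, and $\|Ay\|=\|A'y\|\le h'\|y\|$. Hence $\dim\mathcal E<k$. ■

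Thus $h_k$ is the radius of the shortest certified interval. For
$$\mathcal K^j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\},\qquad\|b\|=1,$$
the length $2h_k(\mathcal K^j)$ is the infimum over shifts of the lengths of the Lehmann intervals $[\mu,\mu+\tilde\theta^{(j)}_k(\mu)]$ of [15, Section 7].

If $\mathcal K^j$ is invariant then $h_1=0$. Otherwise let $V_{j+1}$ hold the Lanczos basis of $\mathcal K^{j+1}$. The tridiagonal matrix $T=V_{j+1}^\top AV_{j+1}$ has eigenvalues $\tau_0<\dots<\tau_j$ in $[-1,1]$ and monic characteristic polynomial $\pi_{j+1}$. Its unit eigenvectors $s_i$ have first entries $\xi_i$ and last entries $\eta_i$. If $\gamma>0$ is the product of its subdiagonal entries, Cramer's rule and a comparison of residues give
$$e_1^\top(xI-T)^{-1}e_{j+1}=\frac{\gamma}{\pi_{j+1}(x)},\qquad \xi_i\eta_i=\frac{\gamma}{\pi_{j+1}'(\tau_i)}.\tag{2.2}$$

If the last entry of $c$ vanishes, then $y=V_{j+1}c$ lies in $\mathcal K^j$ and $\|(A-\mu I)y\|=\|(T-\mu I)c\|$. The span of $s_i,\dots,s_{i+k}$ contains a $k$-dimensional space of such $c$. Therefore
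$$2h_k(\mathcal K^j)\le\tau_{i+k}-\tau_i.\tag{2.3}$$

Our examples are built from
$$D_N=\operatorname{diag}(\lambda_0,\dots,\lambda_N),\qquad\lambda_i=-1+2i/N.$$
Apart from its order, shift and scale, this is the test matrix of [15, Section 4].

**Lemma 2** *If $\sum_iy_i=0$, then $\|(D_N-\mu I)y\|\ge\|y\|/N$ for every real $\mu$.*

**Proof** Write $\lambda_l-\mu=2(l-\nu)/N$. The function $f(s)=\sum_ly_le^{\mathrm i(l-\nu)s}$ vanishes at $0$ and $2\pi$. Wirtinger's inequality gives $\int_0^{2\pi}|f'|^2\ge\frac14\int_0^{2\pi}|f|^2$. By orthogonality of the exponentials, this says $\sum(l-\nu)^2y_l^2\ge\frac14\sum y_l^2$. ■

Finally, define on $[0,1]$
$$F(u)\equiv\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{u}=\sum_{i\ge1}\frac{u^{2i-1}}{i(2i-1)}.\tag{2.4}$$
The function $F$ increases from $0$ to $\ln4$, and $F(u)/u$ increases from $1$ to $\ln4$. Also $uF(u)=2u\operatorname{artanh}u+\ln(1-u^2)$, which has derivative $2\operatorname{artanh}u$.

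## 3. The Deterministic Worst Case

We state the results first and justify them afterwards.

**Theorem 1** *Let $1\le k\le j<n$. Over all $A$ with $\|A\|\le1$ and all $b$ with $\dim\mathcal K^{j+1}=j+1$,*
$$\sup h_k(\mathcal K^j)=\frac1{\lfloor j/k\rfloor}.\tag{3.5}$$
*For $k=1$ the supremum is attained if and only if $b$ is a sum of eigenvectors for the eigenvalues $-1+2i/j$, $i=0,\dots,j$, whose norms are proportional to $\binom ji$.*

**Theorem 2** *Let $n\ge2j$. For every deterministic method using $j$ products there is an $A$ with $\|A\|\le1$ for which $h_1(\mathcal S)\ge1/j$.*

### Justification

Let $N=\lfloor j/k\rfloor$. Summing (2.3) over $i=0,k,\dots,(N-1)k$ gives $h_k\le1/N$.

For $k=1$ take $A=D_j$ and $b_i\propto(-1)^i\binom ji$. Here and in the next example, pad with zeros if $n>j+1$. A $j$th difference annihilates polynomials of degree below $j$, so every vector in $\mathcal K^j$ has zero sum. Lemma 2 gives $h_1\ge1/j$.

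For general $k$ choose integers $m_0,\dots,m_N\in[1,k]$ with sum $j+1$. Let $A_0$ be diagonal with $\lambda_i$ repeated $m_i$ times. Let $a$ have entries $m_i^{-1/2}$ in the $i$th block. The hyperplane $a^\perp$ is the orthogonal sum of

- the vectors in $a^\perp$ that are constant on each block, and
- for each $i$, the vectors of zero sum supported on block $i$.

The images of these spaces under $A_0-\mu I$ are also orthogonal. By Lemma 2, the first space contributes no singular value below $1/N$. Block $i$ contributes $|\lambda_i-\mu|$ with multiplicity $m_i-1<k$, and this number is below $1/N$ for at most one $i$. Hence $h_k(a^\perp)\ge1/N$.

Now perturb the diagonal to distinct numbers $d_0,\dots,d_j\in[-1,1]$, obtaining $A$, and take
$$b_l\propto\Big(a_l\prod_{p\ne l}(d_l-d_p)\Big)^{-1}.$$
Then $a^\top\varphi(A)b$ is a multiple of the $j$th divided difference of $\varphi$, so $\mathcal K^j=a^\perp$. Singular values move by at most $\|A-A_0\|$, which can be arbitrarily small. This proves (3.5).

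Suppose next that $h_1=1/j$. By (2.3), $\tau_i=-1+2i/j$. Since $\tau_j=1\ge\|A\|$, the vector $V_{j+1}s_j$ is an eigenvector of $A$. As $\eta_j\neq0$, it follows that $\mathcal K^{j+1}$ is invariant. The vector $c=\eta_{i+1}s_i-\eta_is_{i+1}$ has last entry zero, and
$$\min_\mu\frac{\|(T-\mu I)c\|}{\|c\|}=\frac2j\cdot\frac{|\eta_i\eta_{i+1}|}{\eta_i^2+\eta_{i+1}^2}.$$
This is at least $1/j$ only if $|\eta_i|=|\eta_{i+1}|$. So (2.2) gives $|\xi_i|\propto1/|\pi_{j+1}'(\tau_i)|\propto\binom ji$, completing the proof of Theorem 1. ■

For Theorem 2 we construct $A$ while the method runs, as in [4,14]. Each new direction is assigned to a fresh copy of the worst case.

Let $D$ be the direct sum of $j$ copies of $D_j$. Let $b^{(l)}$ be the unit alternating binomial vector in copy $l$, and put
$$\mathcal W_{t,r}=\operatorname{span}\{D^ib^{(l)}:l\le t,\ i<r\}.$$
After $t$ products we maintain a subspace $\mathcal R\subset\mathbb R^n$ of dimension at most $2t$ that contains all vectors exchanged so far. We also maintain an isometry $U$ from $\mathcal R$ into $\mathcal W_{t,t+1}$.

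If $x_{t+1}\notin\mathcal R$, extend $U$ by sending the normalized component of $x_{t+1}$ orthogonal to $\mathcal R$ to $b^{(t+1)}$. In either case $Ux_{t+1}\in\mathcal W_{t+1,t+1}$. If necessary, extend $U$ by one more dimension so that its range contains $DUx_{t+1}$; there is room because $n\ge2j$. Reply with $U^{-1}DUx_{t+1}$.

At the end set $U=0$ on $\mathcal R^\perp$ and $A=U^\top DU$. This matrix has norm at most one and agrees with every reply. For $y\in\mathcal S$, the vector $Uy\in\mathcal W_{j,j}$ has zero sum in each copy. Thus
$$\|(A-\mu I)y\|=\|(D-\mu I)Uy\|\ge\|y\|/j.\qquad■$$

### Comments

Theorem 2 covers restarted, block and inner–outer iterations that access $A$ only through products. It also applies to an approximate eigenvector returned from outside $\mathcal S$, if that vector is counted as one more product. So for $n\ge2j+2$ the optimal deterministic eigenpair residual lies between $1/(j+1)$ and $1/j$.

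## 4. The Effect of the Starting Vector

The worst starting vector has squared components of only $1/\binom{2j}{j}$ along the extreme eigenvectors. The next result shows how small those components must be for any given radius.

**Theorem 3** *Let $j\ge2$ and $\varepsilon=h_1(\mathcal K^j)>0$. Let $\omega$ be the squared norm of the projection of $b$ on the eigenspace of the largest eigenvalue of $A$. Then*
$$\omega\le(8/\varepsilon)^7\exp\big[-(j-1)F\big((j-1)\varepsilon\big)\big].\tag{4.6}$$

### Justification

Shift $A$ so that its largest eigenvalue is $1$. The spectrum stays in $[-1,1]$. By (2.3), consecutive $\tau_i$ are at least $2\varepsilon$ apart, and $j\varepsilon\le1$.

The vector $c=s_j-\eta_je_{j+1}$ has last entry zero and satisfies $\|(T-\tau_jI)c\|\le2|\eta_j|$. Hence $\varepsilon^2(1-\eta_j^2)\le4\eta_j^2$, so $\eta_j^2\ge\varepsilon^2/5$.

Let $\varphi(x)=\prod_{i<j}(x-\tau_i)$. It has degree $j$, so $\varphi(A)b=V_{j+1}\varphi(T)e_1$. By (2.2),
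$$\omega\,\varphi(1)^2\le\|\varphi(A)b\|^2=\xi_j^2\varphi(\tau_j)^2=\gamma^2/\eta_j^2 .$$
Write $d(x)=\min_i|x-\tau_i|$. For $x\in[-1,1]$, (2.2) also gives $\gamma\le|\pi_{j+1}(x)|/d(x)\le2|\varphi(x)|/d(x)$. Therefore
$$\omega\le\frac{20}{\varepsilon^2d(x)^2}\prod_{i<j}\Big(\frac{x-\tau_i}{1-\tau_i}\Big)^2.\tag{4.7}$$

We shall average the logarithm of (4.7) over $x$. Put
$$u=(j-1)\varepsilon,\qquad R=\sqrt{1-u^2},\qquad z(t)=\frac{t-R^2}{R(1-t)}.$$
For $t<1$ the function $z$ increases, maps $[-R,R]$ onto $[-1,1]$, and satisfies
$$1-t=\frac{u^2}{1+Rz(t)},\qquad\frac{x-t}{1-t}=\frac{z(x)-z(t)}{z(x)+1/R}.\tag{4.8}$$
Choose $x$ by $z(x)=\cos\vartheta$, with $\vartheta$ uniform on $(0,\pi)$.

**The product.** For real $z$, the mean of $\ln|\cos\vartheta-z|$ is $\operatorname{arccosh}\max(|z|,1)-\ln2$. Since $\operatorname{arccosh}(1/R)=\operatorname{artanh}u$, (4.8) yields
$$\mathbb E\ln\frac{|x-t|}{1-t}=\Gamma(t)-\operatorname{artanh}u,\qquad\Gamma(t)\equiv\operatorname{arccosh}\max(|z(t)|,1).$$
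The function $\Gamma$ decreases on $[-1,-R]$, vanishes on $[-R,R]$, and increases on $[R,1)$. Moreover $\Gamma(-1)=\ln(1/R)\le\operatorname{artanh}u$.

If $i<j$ and $\tau_i\ge R$, bound $\Gamma(\tau_i)$ by the mean of $\Gamma$ over $[\tau_i,\tau_i+2\varepsilon]$. If $i\ge1$ and $\tau_i\le-R$, use $[\tau_i-2\varepsilon,\tau_i]$. These intervals lie in $[-1,1]$ and do not overlap. If $\tau_0\le-R$, use $\Gamma(\tau_0)\le\Gamma(-1)$. Thus
$$\sum_{i<j}\Gamma(\tau_i)\le\operatorname{artanh}u+\frac1{2\varepsilon}\int_{-1}^1\Gamma .$$
Integrating the lengths of the sets $\{\Gamma>s\}$, which are given by (4.8), we find
$$\int_{-1}^1\Gamma=\int_0^\infty\frac{u^2\,ds}{1+R\cosh s}+\int_0^{\ln(1/R)}\Big(2-\frac{u^2}{1-R\cosh s}\Big)ds=2\ln\frac1R .$$
The two fractions cancel because the substitution $v=\tanh(s/2)$ shows that each has integral $2u\operatorname{artanh}\sqrt{(1-R)/(1+R)}$. Consequently
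$$2\,\mathbb E\sum_{i<j}\ln\frac{|x-\tau_i|}{1-\tau_i}\le-\frac{\ln(1-u^2)+2u\operatorname{artanh}u}{\varepsilon}=-(j-1)F(u).\tag{4.9}$$

**The distance.** The density of $x$ is $u/\big(\pi(1-x)\sqrt{R^2-x^2}\big)$. Since $1-x\ge u^2/2$, this is at most $2/u$ times the arcsine density on $[-R,R]$. The arcsine distribution gives an interval of length $2\delta$ probability at most $\sqrt{\delta/R}$.

Using $(j+1)/u\le3/\varepsilon$ and $R^2\ge1-u\ge\varepsilon$, we obtain
$$\mathbb P\{d(x)<\delta\}\le\sqrt{\delta/\delta_0},\qquad\delta_0=\varepsilon^{5/2}/36.$$
Integration gives $\mathbb E\ln(1/d(x))\le\ln(1/\delta_0)+2$. Insert this and (4.9) into the averaged logarithm of (4.7). Since $20\cdot36^2e^4<8^7$, (4.6) follows. ■

### Comments

The interval $[-R,R]$ is familiar from Rakhmanov's work on discrete orthogonal polynomials [18] and from Kuijlaars' analysis of Ritz values [12]. Exponents of order $j^2\varepsilon$ also govern polynomials bounded on a grid of spacing $\varepsilon$ [5]. Theorem 3 makes no assumption about the distribution of the eigenvalues. The absence of a short Lehmann interval itself forces the separation that the proof needs.

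## 5. An Example That Resists Randomization

We now give the eigenvalues of $D_N$ multiplicities that make a random vector behave like a bad one. Write
$$M=N+1,\qquad B_r=\prod_{l=1}^r\frac{M+l}{M-l}\quad(r<M).$$
Comparing $\sum_l2\operatorname{artanh}(l/M)$ with an integral gives
$$\ln B_r\le(r+1)F\big((r+1)/M\big).\tag{5.10}$$

**Theorem 4** *Let $M\ge j+2$ and $n\ge72M^7B_j$. There is a diagonal $n\times n$ matrix $D$, with distinct eigenvalues $\lambda_0,\dots,\lambda_N$, having the following property. If $A=U^\top DU$, where $U$ is a Haar-distributed orthogonal matrix, then for every randomized method using $j$ products,*
$$\mathbb P\{h_1(\mathcal S)\ge1/(M+1)\}\ge1-2Me^{-M/2}.$$

### Justification

The next lemma supplies the multiplicities.

**Lemma 3** *Let $1\le r\le M-2$. There are orthonormal vectors $f,f'\in\mathbb R^M$, both orthogonal to $(\varphi(\lambda_i))_{i=0}^N$ for all polynomials $\varphi$ of degree below $r$, such that*
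$$w_i\equiv\tfrac12\big(f_i^2+f_i'^2\big)\ge\frac1{8M^4B_r},\qquad i=0,\dots,N.\tag{5.11}$$

**Proof** Let $q_l$ be the orthonormal discrete Chebyshev polynomials on the points $i-N/2$. They satisfy
$$q_0=M^{-1/2},\qquad xq_l=a_{l+1}q_{l+1}+a_lq_{l-1},\qquad a_l^2=\frac{l^2(M^2-l^2)}{4(4l^2-1)}.$$
Take $f$ and $f'$ to be the vectors of values of $q_r$ and $q_{r+1}$. Only (5.11) needs proof. At $c=N/2+1$, substitution in the recurrence shows that
$$q_l(c)=\sqrt{(2l+1)B_l/M}\le\sqrt{2B_l}.$$

Define $p_0=1$, $p_1=x$ and $p_{l+1}=xp_l-a_{l+1}^2p_{l-1}$. Induction gives
$$a_1\cdots a_r\,q_0=p_rq_r-a_{r+1}p_{r-1}q_{r+1}.\tag{5.12}$$

We first show that $|p_l(x)|\le p_l(c)$ on $[-c,c]$, using a positivity argument of Askey [1]. The monic Legendre polynomials for that interval satisfy $xL_i=L_{i+1}+\kappa_iL_{i-1}$, with $\kappa_i=c^2i^2/(4i^2-1)$. Note that $\kappa_i\ge a_l^2$ for $1\le i\le l$. If $p_l=\sum_i\alpha_{l,i}L_i$, then
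$$\alpha_{l+1,i}=\alpha_{l,i-1}+\big(\kappa_{i+1}\alpha_{l,i+1}-a_{l+1}^2\alpha_{l-1,i}\big).$$
The hypothesis $\alpha_{l,i+1}\ge\alpha_{l-1,i}\ge0$ makes the bracket nonnegative, so it propagates by induction. All coefficients are therefore nonnegative, and the claim follows from $|L_i(x)|\le L_i(c)$.

Next let $J$ be the Jacobi matrix of order $l+1$ for the $q$'s. Its eigenvalues are at most $N/2=c-1$. Hence
$$\frac{p_l(c)}{\det(cI-J)}=e_1^\top(cI-J)^{-1}e_1\le1,\qquad\det(cI-J)=\frac{a_1\cdots a_{l+1}\,q_{l+1}(c)}{q_0}.$$
Use these bounds in (5.12) at $x=i-N/2$. Since $a_{r+1}\le c\le M$ and $a_{r+1}q_{r+1}(c)\le cq_r(c)$,
$$\frac1M\le a_{r+1}\big(q_{r+1}(c)|f_i|+q_r(c)|f_i'|\big)\le M\sqrt{2B_r}\cdot2\sqrt{w_i}.\qquad■$$

The following reduction to block Krylov subspaces is due to Chewi, de Dios Pont, Li, Lu and Narayanan [3]. We prove the form that we need.

**Lemma 4** *Let $D$ be symmetric of order $n\ge(j+1)^2$. Apply a deterministic method to $A=U^\top DU$, with $U$ Haar distributed. On an enlarged probability space there is a standard Gaussian matrix $G=[g_1,\dots,g_j]$ such that*

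*(a) $Ux_t\in\operatorname{span}\{D^ig_l:i+l\le t\}$ for each $t$;*

*(b) the conditional distribution of all the $x_t$ and $Ax_t$, given $G$, depends on $D$ and $G$ only through the matrices $G^\top D^iG$, $0\le i\le2j$.*

**Proof** We reveal $U$ gradually. At each stage it is known on a subspace $\mathcal R$. Given the past, it is a uniformly distributed isometry from $\mathcal R^\perp$ onto $(U\mathcal R)^\perp$. By invariance of Haar measure, this remains true when we reveal the image or preimage of a vector determined by the past.

Just before product $t$ we shall have
$$U\mathcal R=\operatorname{span}\{D^ig_l:l<t,\ i+l\le t\}.$$
By (a) for the earlier products, all earlier replies are known, and hence so is $x_t$. By a fixed rule, choose a unit vector $z\perp\mathcal R$ with $x_t\in\mathcal R+\operatorname{span}\{z\}$. Reveal $Uz$, which is uniform on the unit sphere of $(U\mathcal R)^\perp$.

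Put $g_t=g'+\chi Uz$. Here $g'$ is a fresh standard Gaussian vector in $U\mathcal R$, and $\chi$ is a fresh chi variable with $n-\dim\mathcal R$ degrees of freedom. Then $g_t$ is standard Gaussian and independent of the past, and (a) holds for $t$. Complete the step by revealing the preimages of $D^{t+1-l}g_l$ for $l\le t$.

For (b), orthonormalize the vectors $D^ig_l$ in order of appearance, skipping dependent ones. The coefficients depend only on the matrices $G^\top D^iG$. The preimage of each new orthonormal vector is either the vector $z$ selected above, or is uniform on the unit sphere of the current $\mathcal R^\perp$. These preimages and coefficients determine the replies, by (a). Since each $g_t$ is independent of everything preceding it, the same description holds after conditioning on all of $G$. ■

To prove Theorem 4, fix the seed of the method and take $r=j$ in Lemma 3. If $\deg\varphi<j$, both $\varphi(D_N)f$ and $\varphi(D_N)f'$ have zero sum. Lemma 2 gives
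$$\sum_iw_i(\lambda_i-\mu)^2\varphi(\lambda_i)^2\ge N^{-2}\sum_iw_i\varphi(\lambda_i)^2.\tag{5.13}$$

As in [3,20], we turn weights into multiplicities. Since $\sum w_i=1$, there are integers $m_i$ with sum $n$ and $|m_i-nw_i|<1$. Let $D$ have $\lambda_i$ with multiplicity $m_i$, and let $G_i$ be the corresponding $m_i\times j$ block of $G$. By (5.11), $nw_i\ge9M^3$.

The singular values of a standard Gaussian $m\times j$ matrix, $m\ge j$, lie within $\sqrt j+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [6]. Take $s=\sqrt M$. With probability at least $1-2Me^{-M/2}$, the singular values of every $G_i$ are within $3\sqrt M$ of $\sqrt{nw_i}$. They then lie between $(1-1/M)\sqrt{nw_i}$ and $(1+1/M)\sqrt{nw_i}$.

For $y\in\mathcal S$, Lemma 4(a) gives $Uy=\sum_l\varphi_l(D)g_l$ with $\deg\varphi_l<j$. The $i$th block of this vector is $G_i(\varphi_1(\lambda_i),\dots,\varphi_j(\lambda_i))^\top$. Summing (5.13) over the $\varphi_l$, we conclude that for all $\mu$ and all $y\in\mathcal S$,
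$$\|(A-\mu I)y\|\ge\frac{1-1/M}{1+1/M}\cdot\frac{\|y\|}N=\frac{\|y\|}{M+1}.$$
Averaging over the seed completes the proof. ■

## 6. The Optimal Radius for Randomized Methods

Let $E(j,n)$ be the infimum of those $\varepsilon$ for which some randomized method using $j$ products achieves $h_1(\mathcal S)\le\varepsilon$ with probability at least $2/3$, for every symmetric $n\times n$ matrix with $\|A\|\le1$.

**Theorem 5** *Let $j\to\infty$ and $\ln n/\ln j\to\infty$. Define $u\in(0,1]$ by*
$$F(u)=\min\{(\ln n)/j,\ \ln4\}.\tag{6.14}$$
*Then $E(j,n)=(1+o(1))u/j$. The Lanczos process with $b$ uniform on the unit sphere attains this bound with probability at least $1-1/j$.*

### Justification

Fix $\theta>1$. Since $F(u)\le u\ln4$, we have $u\ge1/j$ once $n\ge4$.

A coordinate of a random unit vector has density at most $\sqrt{n/(2\pi)}$. Hence $\omega\ge1/(j^2n)$ with probability at least $1-1/j$. Suppose that on this event
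$$\varepsilon=h_1(\mathcal K^j)>\theta u/(j-1).$$
Then $\varepsilon\ge j^{-2}$. Since $\varepsilon\le1/j$, we also have $\theta u<1$, and so $F(u)=(\ln n)/j$. Theorem 3 and the inequality $F(\theta u)\ge\theta F(u)$ give
$$\theta(1-1/j)\ln n\le\ln(j^2n)+7\ln(8j^2).$$
This is false for large $j$, which proves the upper bound.

For the lower bound take $M=\lceil\theta(j+1)/u\rceil$. Then $M\ge j+2$ and $M=O(j^2)$. By (5.10),
$$\ln B_j\le(j+1)F(u/\theta)\le(1+1/j)(\ln n)/\theta.$$
Thus $n\ge72M^7B_j$ for large $j$, and Theorem 4 gives $E(j,n)\ge1/(M+1)=(1+o(1))u/(\theta j)$. Now let $\theta\downarrow1$. ■

### Comments

Two cases of Theorem 5 are
$$E(j,n)\sim\frac{\ln n}{j^2}\quad\text{if }\ln j\ll\ln n\ll j,\qquad\qquad E(j,n)\sim\frac1j\quad\text{if }n\ge4^j.$$
The base $4$ is sharp. If $n\sim c^j$ with $1<c<4$, a random start improves on the deterministic optimum by the factor $F^{-1}(\ln c)<1$.

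By the comment in Section 3, the same asymptotic formula gives the smallest eigenpair residual that any randomized method can guarantee with probability $2/3$.

## 7. Estimates Without a Certificate

One might hope to do much better by returning only a number, with no vector or certificate, and by making free use of the knowledge that $\|A\|\le1$. The possible gain is a bounded factor.

**Theorem 6** *Take the limit in Theorem 5, with $u$ given by (6.14). Suppose a randomized method using $j$ products returns a number within $\varepsilon$ of some eigenvalue with probability at least $2/3$, for every symmetric $n\times n$ matrix with $\|A\|\le1$. Then $\varepsilon\ge(1-o(1))\,u/(8j)$.*

### Justification

We use the moment-matching strategy of [3], with two disjoint spectra obtained from Lemma 3. Fix $\theta>1$, and put
$$r=4j+1,\qquad M=\lceil2\theta(r+1)/u\rceil.$$
By (5.10), $\frac12\ln B_r\le(1+\frac1{2j})(\ln n)/\theta$. Hence $n\ge M^{11}\sqrt{B_r}$ for large $j$.

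Each entry of $y=f\cos\psi+f'\sin\psi$ vanishes at one angle $\psi$ modulo $\pi$. Choose $\psi$ at distance at least $\pi/(2M)$ from all these angles. Then $|y_i|\ge\sqrt{2w_i}/M$, and so
$$\rho_i\equiv\frac{2|y_i|}{\sum_l|y_l|}\ge\frac1{M^4\sqrt{B_r}},\qquad n\rho_i\ge M^7.$$
The vector $y$ annihilates polynomials of degree at most $4j$. Therefore the $\rho_i$ define probability distributions on $\{\lambda_i:y_i>0\}$ and on $\{\lambda_i:y_i<0\}$ whose moments agree through order $4j$. Let $D_+$ and $D_-$ be diagonal matrices of order $n$ with these spectra, and with multiplicities satisfying $|m_i-n\rho_i|<1$.

Fix the seed of the method. By Lemma 4(b), the distribution of its output on $U^\top D_\pm U$ is determined by that of the matrices
$$G^\top D_\pm^lG=\sum_{\pm y_i>0}\lambda_i^lW_i,\qquad0\le l\le2j,\tag{7.15}$$
where the $W_i=G_i^\top G_i$ are independent Wishart matrices.

Give the symmetric $j\times j$ matrices the Frobenius inner product. Let $Z$ be standard Gaussian on this space, whose dimension is $d=j(j+1)/2$. A Wishart matrix $W$ with $m\gg j^3$ degrees of freedom is close in total variation to $mI+\sqrt{2m}\,Z$ [2,9].

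To obtain a rate, note that these two matrices have the same mean and covariance. The standard moments
$$\mathbb E\operatorname{tr}W^{-1}=\frac j{m-j-1},\qquad\mathbb E\operatorname{tr}W^{-2}=\frac{j(m-1)}{(m-j)(m-j-1)(m-j-3)}$$
bound the Fisher information of $W$:
$$\mathcal I=\tfrac14\,\mathbb E\|(m-j-1)W^{-1}-I\|_F^2\le\frac d{2(m-j-3)}.$$
By the Gaussian logarithmic Sobolev inequality, the relative entropy is at most $m\mathcal I-d/2=O(j^3/m)$. Pinsker's inequality then gives total variation distance $O(\sqrt{j^3/m})$. Changing $m$ by less than one in the Gaussian costs relative entropy $O(j/m+d/m^2)$, which does not affect this order.

We may therefore replace every $W_i$ in (7.15) by an independent matrix $n\rho_iI+\sqrt{2n\rho_i}\,Z_i$. The total cost is $O(M\sqrt{j^3/M^7})=O(1/M)$. The matrices (7.15) then become jointly Gaussian. Their means and covariances involve only moments through order $4j$, so their joint distribution is the same for both signs.

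Thus the two output distributions differ by $O(1/M)$ in total variation. No number is at distance less than $1/N$ from both spectra. If $\varepsilon<1/N$, the two success probabilities therefore sum to at most $1+O(1/M)$. This remains true after averaging over the seed, and contradicts the hypothesis for large $j$. Hence $\varepsilon\ge1/N=(1+o(1))u/(8\theta j)$, and we let $\theta\downarrow1$. ■

## 8. Conclusions

Lehmann's intervals, computed from harmonic Ritz values as in [15], are optimal for given Lanczos data. We have shown that, for the task of enclosing some eigenvalue, they are also optimal in the worst case among all ways of spending $j$ products. This holds exactly for deterministic methods when $n\ge2j$. It holds with the correct leading constant for randomized methods when $j\to\infty$ and $\ln n/\ln j\to\infty$. In both cases the obstruction is an equally spaced spectrum.

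Three matters remain open. When $n$ is a fixed power of $j$, the polynomial factors in Theorems 3 and 4 prevent us from identifying the constant. For $k>1$ we have treated only the Lanczos process. The factor $8$ in Theorem 6 is not claimed to be sharp.
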